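\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\T{^{\mathsf T}}
\def\var{\operatorname{var}}
\def\one{\mathbf 1}
\def\R{\mathbb R}
\def\drow{\stackrel{d}{\longrightarrow}}

\begin{document}
\begin{center}
{\large\bf Unbiased balancing weights for estimating equations with missing data:\\ a linear number of constraints, and the exact limit for Gaussian covariates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} Empirical likelihood and related calibration methods give the complete cases nonnegative weights that reproduce the sample means of $k$ functions of the covariates. We ask how large $k$ can be in a sample of size $n$, when data are missing at random and the propensity is bounded away from 0 and 1. For a known propensity and any design satisfying an $\ell_1$--$\ell_2$ condition, we construct weights that allow $k$ up to a constant multiple of $n$. They are positive, bounded, exactly unbiased and sub-Gaussian, and they balance exactly outside an event of exponentially small probability. For Gaussian covariates, with a propensity that depends on finitely many of them, we find the sharp constant $\kappa^*$. Such weights exist if $k/n\to\kappa<\kappa^*$. If $\kappa>\kappa^*$, no nonnegative balancing weights are consistent for the mean of one explicit bounded outcome, although balancing weights may still exist. We also find the least possible variance of the weights below $\kappa^*$. With a fitted propensity model of fixed dimension, the weights give doubly robust root-$n$ estimators for smooth estimating equations in both designs. If the propensity model is correct, the functions are sub-Gaussian and approximately span its score, and $k=o(n)$, the estimator is asymptotically normal with the covariance that the fixed-$k$ theory predicts.

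\medskip
\noindent{\bf Keywords:} Calibration; Double robustness; Empirical likelihood; Estimating equations; Missing data; Phase transition

\section{Introduction}

Many parameters in incomplete-data studies are defined by estimating equations (EEs). Write $z=(x\T,y\T)\T$, where $x$ is always recorded and $y$ is recorded only when $\delta=1$. The data come from $n$ independent copies of $(z,\delta)$, and the target $\beta^*\in\R^p$ solves
\begin{equation}\label{ee}
E\{s(z,\beta^*)\}=0,
\end{equation}
where $s$ has $r\ge p$ components. We assume that $y$ is missing at random (MAR):
\begin{equation}\label{mar}
P(\delta=1\mid z)=\omega(x).
\end{equation}
Weighting the complete cases by $1/\omega(x)$ gives unbiased EEs (Horvitz \& Thompson, 1952). The augmented EEs of Robins, Rotnitzky \& Zhao (1994) stay valid if either a model for $\omega$ or a model for $E\{s(z,\beta)\mid x\}$ is correct. When both are correct they attain the efficiency bound described by Chen, Hong \& Tarozzi (2008).

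Double robustness can also be built into the weights. One chooses $k$ functions $\xi(x)$ and asks that their weighted means among the complete cases equal their means in the whole sample. Calibration (Deville \& S\"arndal, 1992), the empirical likelihood (EL) estimators of Qin \& Zhang (2007) and Tan (2010), and entropy balancing (Hainmueller, 2012) rest on constraints of this kind. Nonnegative weights define a probability distribution. Estimated means then stay in the range of the data, a property stressed by Robins et al.\ (2007), and convex losses stay convex.

Liu, Yuan, Li \& Liu (2016) combined EL weights with augmentation for the general model (\ref{ee}), using the estimating functions $(\delta/\omega-1)\xi(x)$ as constraints. Under a correct propensity model, their asymptotic covariance can only decrease as $\xi$ is enlarged. They warned, however, that too many estimating functions may do harm in a finite sample, particularly when $x$ has high dimension, and they used very few. This raises the question of how many functions a weighting method can use, and at what cost.

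The usual answers lie far below $k\asymp n$. The efficiency theorems for balancing weights of Chan, Yam \& Zhang (2016) and Wang \& Zubizarreta (2020) let $k$ grow more slowly than $n^{1/2}$. For generalized EL estimators, Chang, Chen \& Chen (2015) assume $k^3/n\to0$. For the EL ratio, Shen \& Xu (2026) recently came close to $n^{2/3}$. More functions can be used if one of the requirements is dropped. Leave-one-out regression adjustment is unbiased when the propensity is known (Wager et al., 2016; Wu \& Gagnon-Bartsch, 2018), but its implied weights can be negative. Approximate balance (Athey, Imbens \& Wager, 2018) allows $k>n$, but relies on a sparse regression.

In this paper we keep both nonnegativity and exact balance, and we show that the limit is linear in $n$. Throughout, the propensity is bounded away from 0 and 1. For any design satisfying an $\ell_1$--$\ell_2$ condition and $k\le c_1n$, we construct positive balancing weights that are exactly unbiased under a given propensity. For Gaussian designs we determine the largest possible ratio $k/n$. It is an explicit functional $\kappa^*$ of the law of $\omega(x)$, about $0.30$ when $\omega\equiv1/2$. Below $\kappa^*$, doubly robust estimation at the root-$n$ rate is possible. Above it, no choice of balancing weights is consistent for all bounded outcomes, even if the weights may depend on the outcomes and on the true propensity.

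The construction adapts three existing ideas: cross-fitting, the bounded representations of Lyubarskii \& Vershynin (2010), and the message passing iteration of Donoho \& Montanari (2016). The converse uses the comparison inequality of Gordon (1988). It is close in spirit to the threshold of Cand\`es \& Sur (2020) for existence of the logistic maximum likelihood estimate, but our threshold can be strictly smaller than the one for existence of the weights.

Section 2 states the properties required of the weights. Sections 3 and 4 treat general and Gaussian designs. Section 5 applies the weights to (\ref{ee}) with a fitted propensity model, and Section 6 concludes. Regularity conditions and all proofs are in the Appendix.

\section{Balancing weights and unbiased estimating equations}

Let $\xi(x)\in\R^k$ have the constant function in its span. Write $\xi_i=\xi(x_i)$, and let $\Xi$ be the $n\times k$ matrix with rows $\xi_i\T$. We use $|\cdot|$ for the Euclidean norm, $\one$ for the vector of ones and $\circ$ for the entrywise product. A vector $W\in\R^n$ is \emph{balancing} if
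\begin{equation}\label{bal}
W_i\ge0,\qquad W_i=0\ \text{ when }\delta_i=0,\qquad \sum_{i=1}^nW_i\xi_i=\sum_{i=1}^n\xi_i .
\end{equation}
In particular $\sum_iW_i=n$. The weighted estimating function is
\[
\Psi_W(\beta)=n^{-1}\sum_{i=1}^nW_i\,s(z_i,\beta).
\]

Suppose that $W$ depends only on the pairs $(x_i,\delta_i)$. If $W$ is balancing and the components of $E\{s(z,\beta)\mid x\}$ lie in the span of $\xi$, then $\Psi_W$ and the full-data function $\Psi_{\one}$ have the same conditional mean given these pairs, whatever $\omega$ is. This is one half of double robustness. The other half concerns a correct propensity and an arbitrary regression. For that we ask for the following finite-sample properties.

\begin{definition}
Fix $\Xi$ and $\pi=(\pi_1,\dots,\pi_n)$, and let the $\delta_i$ be independent Bernoulli$(\pi_i)$ variables. A rule $W=W(\delta_1,\dots,\delta_n)$ is \emph{$M$-regular} for $(\Xi,\pi)$ if
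\begin{itemize}
\item[(W1)] $\delta_i/M\le W_i\le M\delta_i$ for all $i$;
\item[(W2)] $E(W)=\one$, and $E\exp\{f\T(W-\one)\}\le\exp(M|f|^2)$ for all $f\in\R^n$;
\item[(W3)] $W$ is balancing with probability at least $1-Me^{-n/M}$.
\end{itemize}
\end{definition}

By (W2), $\Psi_W(\beta)$ is exactly unbiased for $\Psi_{\one}(\beta)$, and their difference is sub-Gaussian on the scale $n^{-1/2}$, for every $s$ and $\beta$. The Horvitz--Thompson weights $\delta_i/\pi_i$ satisfy (W1) and (W2), so the difficulty is to add (W3). Some exceptional event in (W3) is unavoidable, because all the $\delta_i$ may vanish.

\section{Unbiased balancing weights for general designs}

Put $o_i=(1-\pi_i)/\pi_i$, and let $H$ be the orthogonal projection onto the column space of $\Xi$.

\begin{theorem}\label{general}
For $c_0\in(0,1/2]$ and $\tau_0>0$ there are constants $c_1>0$ and $M<\infty$ with the following property. Suppose that $k\le c_1n$, that $c_0\le\pi_i\le1-c_0$ for all $i$, and that
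\begin{equation}\label{l1l2}
n^{-1}\sum_{i=1}^n|\lambda\T\xi_i|\ \ge\ \tau_0\Big\{n^{-1}\sum_{i=1}^n(\lambda\T\xi_i)^2\Big\}^{1/2}\qquad\text{for all }\lambda\in\R^k .
\end{equation}
Then there is an $M$-regular rule for $(\Xi,\pi)$ which also satisfies, for every $e\in\R^n$,
\begin{equation}\label{lin}
E\Big\{\sum_{i=1}^n\Big(W_i-\frac{\delta_i}{\pi_i}\Big)e_i\Big\}^2
\le M\Big\{|H(o\circ e)|^2+\max_{\#I=k}\sum_{i\in I}e_i^2\Big\}.
\end{equation}
\end{theorem}

\begin{remark}
Condition (\ref{l1l2}) concerns only the realized covariates. It holds with probability tending to one if $\xi(x)$ is isotropic and sub-Gaussian and $k/n$ is below a constant. A condition of this kind is needed. If $\xi$ consists of the indicators of $k\asymp n$ strata of equal size, then with high probability some stratum has no complete case and (\ref{bal}) has no solution.
\end{remark}

\begin{remark}
Inequality (\ref{lin}) is what gives efficiency. Let $e$ be the residual from the $o$-weighted least squares regression of an outcome on $\xi$. By balance, the error of the weighted total is $\sum_i(W_i-1)e_i$. Since $H(o\circ e)=0$, this agrees with the optimally augmented error $\sum_i(\delta_i/\pi_i-1)e_i$, up to the contribution of the $k$ largest residuals.
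\end{remark}

\section{The exact limit for Gaussian designs}

We now identify the best constant in the following design.

\medskip\noindent{\bf Condition G.} The covariates are $x=(v,\zeta)$, where $v$ has a fixed law and $\zeta\sim N(0,I_{k'})$ is independent of $v$. The propensity is a fixed function of $v$ with values in $[c_0,1-c_0]$. The balanced functions are $\xi=(\xi_\circ(v)\T,\zeta\T)\T$, where $\xi_\circ$ is a fixed finite vector that contains 1 and has a finite, positive definite second moment matrix. Finally, $k/n\to\kappa\in(0,\infty)$.

\medskip
Balance is unaffected by invertible linear transformations of $\xi$. Condition G therefore covers $\xi=(1,x\T)\T$ for Gaussian $x$ with any mean and nonsingular covariance, when $\omega$ depends on finitely many linear combinations of $x$ with a fixed joint law.

Let $G$ be standard normal and independent of $(x,\delta)$, and let $\Phi$ be its distribution function. Write $\omega$ for $\omega(x)$. For $\sigma>0$, define $\theta_\sigma(x)$ by
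\[
\omega\,E\{(\theta_\sigma+\sigma G)_+\mid x\}=1,
\]
and put
\[
W_\sigma=\delta(\theta_\sigma+\sigma G)_+,\qquad N_\sigma=E(GW_\sigma),\qquad V_\sigma=E(W_\sigma-1)^2 .
\]
Each $\theta_\sigma$ is a bounded function of $\omega$. By Lemma \ref{curve}, there is a unique $\sigma^*$ with $E(\theta_{\sigma^*})=1$. The threshold is
\begin{equation}\label{kstar}
\kappa^*=\kappa^*(\omega)=E\{\omega\,\Phi(\theta_{\sigma^*}/\sigma^*)\}.
\end{equation}
The same lemma shows that for $0<\kappa<\kappa^*$ there is a unique $\sigma_\kappa<\sigma^*$ with $N_{\sigma_\kappa}^2=\kappa V_{\sigma_\kappa}$.

\begin{theorem}\label{below}
Assume Condition G with $\kappa<\kappa^*$, and let $\varepsilon_0>0$. There is a constant $M$ such that the following holds on a set of covariate values whose probability tends to one. For every $\pi$ with $\max_i|\pi_i-\omega(x_i)|\le1/M$, there is an $M$-regular rule for $(\Xi,\pi)$ with
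\[
E\Big(n^{-1}\sum_{i=1}^nW_i^2\Big)\le1+V_{\sigma_\kappa}+\varepsilon_0 .
\]
\end{theorem}

Neither the range of $\kappa$ nor the variance can be improved.

\begin{theorem}\label{above}
Assume Condition G.
\begin{itemize}
\item[(a)] If $\kappa>\kappa^*$, there is $c>0$ such that, with probability tending to one, every balancing vector $W$ satisfies
\[
n^{-1}\sum_{i=1}^nW_i\,\theta_{\sigma^*}(x_i)\le E(\theta_{\sigma^*})-c .
\]
\item[(b)] Let $\kappa<\kappa^*$. Suppose that a random vector $W$ is balancing with probability tending to one, and that $n^{-1}\sum_iW_i\theta_{\sigma_\kappa}(x_i)\to E(\theta_{\sigma_\kappa})$ in probability. Then
\[
n^{-1}\sum_{i=1}^nW_i^2\ge1+V_{\sigma_\kappa}-o_p(1).
\]
\end{itemize}
\end{theorem}

Part (a) holds for all solutions of (\ref{bal}) at once. Changing the divergence, or adding constraints fitted to the outcomes, cannot restore consistency for $y=\theta_{\sigma^*}(x)$. If $\omega$ is constant, then $\theta_{\sigma^*}\equiv1$ and (a) says that (\ref{bal}) has no solution. Otherwise the failure can occur while the constraints are still feasible.

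\begin{corollary}\label{window}
Assume Condition G with $\xi_\circ\equiv1$ and with $\omega$ not almost surely constant. Let $\bar\kappa$ be the value of (\ref{kstar}) for the constant propensity $E(\omega)$. Then $\kappa^*<\bar\kappa$. For $\kappa^*<\kappa<\bar\kappa$, with probability tending to one, balancing vectors exist and all of them obey the inequality in Theorem \ref{above}(a).
\end{corollary}

\begin{remark}
For constant $\omega$ we have $\kappa^*=\omega\Phi(a)$, where $a>0$ solves $\Phi(a)+\Phi'(a)/a=1/\omega$. To two decimals,
\begin{center}
\begin{tabular}{c|cccc}
$\omega$&0.3&0.5&0.7&0.9\\\hline
$\kappa^*$&0.17&0.30&0.48&0.73
\end{tabular}
\end{center}
The quantity $1+V_{\sigma_\kappa}$ measures the cost of the constraints. If $E(y\mid x)$ is in the span of $\xi$ and $\var(y\mid x)=1$, the errors contribute $n^{-2}\sum_iW_i^2$ to the conditional variance of a mean computed with outcome-free balancing weights. Thus $1+V_{\sigma_\kappa}$ replaces the term $E(1/\omega)$ of the classical bound. For $\omega\equiv1/2$ it increases from 2 to about 5 as $\kappa$ goes from 0 to $\kappa^*$.
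\end{remark}

\begin{remark}
Theorem \ref{above}(a) also limits nonlinear estimators. Let $\bar\xi=n^{-1}\sum_i\xi_i$. Suppose that an estimator $T$ of $E(y)$ never exceeds the largest observed outcome, and that adding $\lambda\T\xi_i$ to each $y_i$ adds $\lambda\T\bar\xi$ to $T$. Then
\[
T\le\inf_\lambda\Big\{\max_{\delta_i=1}(y_i-\lambda\T\xi_i)+\lambda\T\bar\xi\Big\}.
\]
By linear programming duality, the right side is the largest value of $n^{-1}\sum_iW_iy_i$ over balancing vectors. Augmented estimators that can leave the range of the data, such as that of Liu et al.\ (2016), are not covered by this converse.
\end{remark}

\section{Doubly robust estimation of $\beta^*$}

Let $\pi(x,\gamma)$ be a working model for $\omega$, with $\gamma\in\R^q$ and $q$ fixed. Let $\hat\gamma$ be an estimator based on the $(x_i,\delta_i)$, such as the binomial likelihood estimator. Following Le Cam's device, we round it to the grid $n^{-1/2}\mathbb Z^q$.

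Fix a large constant $M$. For each grid point $\gamma$, use the covariates alone to select an $M$-regular rule for $\Xi$ and $\pi_i=\pi(x_i,\gamma)$, if there is one. Give preference to a rule that satisfies (\ref{lin}). Let $\hat W$ be the value of the rule for $\hat\gamma$, provided that this value is balancing. Otherwise let $\hat W$ be any balancing vector with entries at most $M$, chosen without the outcomes. If there is none, put $\hat W_i=\delta_i$. For a positive definite matrix $\hat A$, define
\[
\hat\beta=\arg\min_\beta\ \Psi_{\hat W}(\beta)\T\hat A\,\Psi_{\hat W}(\beta).
\]

\begin{theorem}\label{dr}
Assume Conditions C1--C3 of the Appendix. Assume also either that C4 holds and $k\le c_2n$, where $c_2>0$ depends only on $c_0$, or that Condition G holds with $\kappa<\kappa^*(\omega)$. Let $M$ be large enough, and let $\hat A$ and $\hat A^{-1}$ be bounded in probability. Then $\hat\beta-\beta^*=O_p(n^{-1/2})$ under either of the following assumptions:
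\begin{itemize}
\item[(i)] $\omega(x)=\pi(x,\gamma^*)$ for some $\gamma^*$;
\item[(ii)] for every $\beta$, the components of $E\{s(z,\beta)\mid x\}$ lie in the span of $\xi$.
\end{itemize}
\end{theorem}

For $k=o(n)$ the constraints have no first-order cost. Write $s=s(z,\beta^*)$ and $o(x)=\{1-\omega(x)\}/\omega(x)$. Let $e=s-B\T\xi$, where $B$ solves $E\{o(x)\xi e\T\}=0$. With $a^{\otimes2}=aa\T$, put
\[
\Omega_n=E(s^{\otimes2})+E\{o(x)e^{\otimes2}\},\qquad F=E(\partial s/\partial\beta\T),\qquad \Sigma_n=(F\T\Omega_n^{-1}F)^{-1}.
\]
To estimate $\Omega_n$, let $\hat s_i$ be $s(z_i,\beta)$ at the estimator with $\hat A=I$, and let $\hat\pi_i=\pi(x_i,\hat\gamma)$. Obtain $\hat B$ by regressing $\hat s_i$ on $\xi_i$ with weights $\delta_i(1-\hat\pi_i)/\hat\pi_i^2$, and set
\[
\hat\Omega=n^{-1}\sum_{i=1}^n\{\hat B\T\xi_i+\delta_i(\hat s_i-\hat B\T\xi_i)/\hat\pi_i\}^{\otimes2}.
\]

\begin{theorem}\label{eff}
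Assume C1--C4, $k=o(n)$ and $\omega(x)=\pi(x,\gamma^*)$, and let $M$ be large enough. Suppose that each component of $\{1-\omega(x)\}^{-1}\partial\pi(x,\gamma^*)/\partial\gamma$ is within $L_2$-distance $o(1)$ of the span of $\xi$. Then $\hat\Omega-\Omega_n\to0$ in probability, and with $\hat A=\hat\Omega^{-1}$,
\[
n^{1/2}\Sigma_n^{-1/2}(\hat\beta-\beta^*)\drow N(0,I_p).
\]
\end{theorem}

\begin{remark}
The span assumption plays the role of the score constraint of Liu et al.\ (2016), and is empty when the propensity is known. The matrix $\Omega_n$ is the covariance of the residual of $\delta s/\omega$ after projection on $(\delta/\omega-1)\xi$. Hence $\Sigma_n$ is their optimal covariance for these estimating functions. If $E(s\mid x)$ is within $L_2$-distance $o(1)$ of the span of $\xi$, then $\Sigma_n$ differs by $o(1)$ from the semiparametric efficiency bound.
\end{remark}

\section{Conclusion}

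Under (\ref{l1l2}), positivity, exact balance and exact unbiasedness are compatible with a number of constraints proportional to the sample size. Under Condition G, the limit is $\kappa^*$ and the least mean square of the weights is $1+V_{\sigma_\kappa}$. Exact unbiasedness and mere consistency thus have the same threshold. Corollary \ref{window} adds a practical warning: the calibration equations can be solvable when none of their solutions is reliable.

Some questions remain open. We have identified $\kappa^*$ only for Gaussian designs, and have not treated $\kappa=\kappa^*$. For $k\asymp n$ we obtain sub-Gaussian bounds and the root-$n$ rate, but no limit distribution. Finally, the weights involve averages over artificial missingness patterns, and we have not studied their numerical evaluation.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

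In Section 5 the law of $(z,\delta)$ and the functions $\xi$ may depend on $n$. The constants below and the dimensions $p,q,r$ do not.

\medskip\noindent{\bf Regularity Conditions}

\noindent C1: The $(z_i,\delta_i)$ are independent and identically distributed, (\ref{ee}) and (\ref{mar}) hold, and $c_0\le\omega(x)\le1-c_0$.

\noindent C2: $c_0\le\pi(x,\gamma)\le1-c_0$, and the first two derivatives of $\pi$ in $\gamma$ are uniformly bounded. If $\omega=\pi(\cdot,\gamma^*)$, then $\hat\gamma-\gamma^*=O_p(n^{-1/2})$.

\noindent C3: $\beta$ ranges over a fixed compact convex set that contains the ball of radius $c_0$ about $\beta^*$. The function $s$ and its first two derivatives in $\beta$ are bounded by $S(z)$, where $E(S^4)$ is bounded. Also $|E\{s(z,\beta)\}|\ge c_0|\beta-\beta^*|$ and $\var\{s(z,\beta^*)\}\ge c_0I$.

\noindent C4: $E(\xi\xi\T)=I$, and $E\exp\{c_0(\lambda\T\xi)^2\}\le2$ for every unit vector $\lambda$.

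\medskip
The letters $c,C$ denote positive constants that do not depend on $n$. An event is \emph{overwhelming} if its probability is at least $1-Ce^{-cn}$, and a quantity is \emph{negligible} if it is at most $Ce^{-cn}$. A map is \emph{Lipschitz} if its Euclidean Lipschitz constant is bounded in $n$. If $Y$ is a $K$-Lipschitz real function of a standard Gaussian vector, then
\begin{equation}\label{gauss}
E\exp(Y-EY)\le\exp(K^2/2),\qquad \var(Y)\le E|\nabla Y|^2 .
\end{equation}
For these facts and the standard empirical process inequalities used below, see Boucheron, Lugosi \& Massart (2013). For singular values of Gaussian and sub-Gaussian matrices, see Vershynin (2012, Corollary 5.35 and Theorem 5.39). For each $n$, the admissible rules form a compact subset of a Euclidean space and have a Borel graph, so the selections in Section 5 can be made measurably.

\subsection*{From approximate to exact weights}

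In Lemmas \ref{corr}--\ref{finish}, $\Xi$ is nonrandom and $\Xi\T\Xi\le nI$. In particular $|\xi_i|^2\le n$. Fix $\bar\pi_i\in[c_0,1-c_0]$ and $0<\varepsilon\le c_0/3$. Let $U_1,\dots,U_n$ be independent uniform variables, regarded as images of standard normal variables under $\Phi$. Define
\[
\tilde h_i=\min\{1,(\bar\pi_i-\varepsilon-U_i)_+/\varepsilon\},\qquad
h_i=\frac{\tilde h_i}{\bar\pi_i-3\varepsilon/2},\qquad
g_i=\frac{1-\bar\pi_i}{\bar\pi_i}\,h_i .
\]
Then $E(h_i)=1$, $h_i\le2/c_0$ and $c_0h_i\le g_i\le h_i/c_0$. The variable $h_i$ is a Lipschitz substitute for $\delta_i/\pi_i$.

Give each unit an independent label, uniform on $\{1,\dots,L\}$. Let $J_\ell$ be the set of units whose label is not $\ell$, and let $J_0=\{1,\dots,n\}$. Let $\mathcal S_\ell$ be the event that
\begin{equation}\label{span}
\sum_{i\in J_\ell\setminus I}g_i\xi_i\xi_i\T\ge\tau nI_k\qquad\text{for every set }I\text{ with }\#I\le\tau n .
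\end{equation}
In the three lemmas we assume that, for some $\tau>0$, the events $\mathcal S_1,\dots,\mathcal S_L$ are overwhelming. So is $\mathcal S_0$, which contains them. Fix $\varrho>0$, let $\chi$ be truncation to $[-\varrho,\varrho]$, and put $d_*=\varrho\tau^{3/2}/2$.

\begin{lemma}\label{corr}
Given $J_\ell$, there is a vector $a^\ell(d,U)\in\R^n$, defined for all $d\in\R^k$, with the following properties. It vanishes outside $J_\ell$, depends on $U$ only through $(U_i)_{i\in J_\ell}$, is Lipschitz in $(n^{1/2}d,U)$, and satisfies $|a_i^\ell|\le\varrho g_i$. On $\mathcal S_\ell\cap\{|d|\le d_*\}$,
\[
n^{-1}\Xi\T a^\ell=d,\qquad a_i^\ell=g_i\chi(\xi_i\T\lambda)\quad(i\in J_\ell),
\]
where $\lambda=\lambda(d,U)$ is $\tau^{-1}$-Lipschitz in $d$ and $\lambda(0,U)=0$.
\end{lemma}

\noindent{\bf Proof.} The map $\Gamma_U(\lambda)=n^{-1}\sum_{i\in J_\ell}g_i\chi(\xi_i\T\lambda)\xi_i$ is the gradient of a convex function. At each point of the ball $|\lambda|\le\varrho\tau^{1/2}$, at most $\tau n$ units have $|\xi_i\T\lambda|\ge\varrho$. Integrating (\ref{span}) along a segment in this ball gives, on $\mathcal S_\ell$,
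\[
(\lambda-\lambda')\T\{\Gamma_U(\lambda)-\Gamma_U(\lambda')\}\ge\tau|\lambda-\lambda'|^2 .
\]
If $|d|\le d_*$, then $\lambda\T\{\Gamma_U(\lambda)-d\}>0$ on the boundary. Hence $\Gamma_U(\lambda)=d$ has a unique solution in the ball. For two such pairs $(d,U)$ and $(d',U')$,
\[
\tau|\lambda-\lambda'|\le|d-d'|+|\Gamma_U(\lambda')-\Gamma_{U'}(\lambda')|\le|d-d'|+Cn^{-1/2}|U-U'|.
\]
So $a^\ell$ is Lipschitz in $(n^{1/2}d,U)$ on $\mathcal S_\ell\cap\{|d|\le d_*\}$. Extend it by Kirszbraun's theorem, and truncate its $i$th coordinate to $[-\varrho g_i,\varrho g_i]$. The result is still Lipschitz. \hfill$\Box$

\medskip
For a nonrandom $f\in\R^n$, put $d_\ell=n^{-1}\sum_{i\notin J_\ell}f_i(h_i-1)\xi_i$ and
\begin{equation}\label{Q}
Q(f)=f\circ h-\sum_{\ell=1}^L\big\{a^\ell(d_\ell,U)-E_\ell\,a^\ell(d_\ell,U)\big\},
\end{equation}
where $E_\ell$ integrates over $(U_i)_{i\notin J_\ell}$. Thus the imbalance of each group is removed by the other groups, using a correction with mean zero.

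\begin{lemma}\label{cross}
Suppose that $\max_i|f_i|\le C$ and $n^{-2}\sum_if_i^2|\xi_i|^2\le c_0d_*^2/8$. Given the labels, $Q(f)$ is Lipschitz in $U$ and has mean $f$. Moreover $|Q_i(f)-f_ih_i|\le2L\varrho h_i/c_0$, and $E|\Xi\T\{Q(f)-f\}|$ is negligible.
\end{lemma}

\noindent{\bf Proof.} The vector $n^{1/2}d_\ell$ is Lipschitz in $U$, and $E_\ell$ does not act on $g_i$ for $i\in J_\ell$. All claims but the last therefore follow from Lemma \ref{corr}.

Given the labels, $E|d_\ell|^2\le d_*^2/4$, because $\var(h_i)\le2/c_0$. By (\ref{gauss}), the event $|d_\ell|<d_*$ is overwhelming. Hence $\Delta_\ell=d_\ell-n^{-1}\Xi\T a^\ell(d_\ell,U)$ is bounded and vanishes on an overwhelming event. Since $E_\ell d_\ell=0$,
\[
n^{-1}\Xi\T\{Q(f)-f\}=\sum_{\ell=1}^L(\Delta_\ell-E_\ell\Delta_\ell),
\]
and the last claim follows. \hfill$\Box$

\begin{lemma}\label{finish}
Suppose that, given the labels, $\tilde W$ has mean $\one$ and is a Lipschitz function of $U$ and possibly of further independent standard normal variables. Suppose that $ch_i\le\tilde W_i\le Ch_i$ and that $E|\Xi\T(\tilde W-\one)|$ is negligible. Let $\max_i|\pi_i-\bar\pi_i|\le\varepsilon$ and $\delta_i=1(U_i<\pi_i)$. For large $n$ there is an $M$-regular rule $W$ for $(\Xi,\pi)$ such that $|W-E(\tilde W\mid\delta)|$ is negligible. The constant $M$ does not depend on $n$ or $\pi$.
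\end{lemma}

\noindent{\bf Proof.} Put $\bar W=E(\tilde W\mid\delta)$. Since $h_i=0$ when $\delta_i=0$, we have $E(h_i\mid\delta)=\delta_i/\pi_i$. Thus $\bar W$ satisfies (W1). It satisfies (W2) by (\ref{gauss}) and Jensen's inequality.

By (\ref{span}) and Markov's inequality, there is an overwhelming event, determined by $\delta$, on which $\sum_j\delta_j\xi_j\xi_j\T\ge cnI$ and $|\Xi\T(\bar W-\one)|$ is negligible. On this event put
\[
u_i=\delta_i\xi_i\T\Big(\sum_j\delta_j\xi_j\xi_j\T\Big)^{-1}\Xi\T(\bar W-\one),
\]
so that $\Xi\T(\bar W-u-\one)=0$. Elsewhere put $u=0$. Then $|u|\le Ce^{-c'n}$ for some $c'>0$.

Let $\mathcal E$ be the event that $\delta_i=1$ for all $i\le c''n$. It has negligible probability. For small $c''$ we also have $P(\mathcal E,\delta_i=1)\ge ce^{-c'n/2}$ for every $i$. Define
\[
W_i=\bar W_i-u_i+\delta_i1_{\mathcal E}\,E(u_i)/P(\mathcal E,\delta_i=1).
\]
The vector $W-\bar W$ has mean zero, has negligible norm, and vanishes where $\delta_i=0$. So (W1) persists for large $n$, and (W2) persists by Hoeffding's lemma and the Cauchy--Schwarz inequality. Property (W3) holds by construction. \hfill$\Box$

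\medskip\noindent{\bf Proof of Theorem \ref{general}.} All constants in this proof depend only on $c_0$ and $\tau_0$. For bounded $n$, the weights $\delta_i/\pi_i$ work once $M$ is large enough, so let $n$ be large. After deleting redundant columns and changing basis, we may assume $\Xi\T\Xi=nI$. Take $\bar\pi=\pi$, $\varepsilon=c_0/3$, $L=2$ and $\varrho=c_0/8$.

We first verify (\ref{span}). The variables $X_i=h_i1(i\in J_\ell)$ are independent, have mean $1/2$, and are at most $2/c_0$. Put
\[
Y=\sup_{|\lambda|=1}\Big|n^{-1}\sum_i(X_i-1/2)|\xi_i\T\lambda|\Big| .
\]
Symmetrization and contraction give $E(Y)\le C(k/n)^{1/2}$. Also $Y$ is convex and $n^{-1/2}$-Lipschitz in $X$. By Talagrand's inequality for convex functions, the event $Y\le\tau_0/4$ is overwhelming if $c_1$ is small. On this event, for $\#I\le\tau n$ and $|\lambda|=1$,
\[
n^{-1}\sum_{i\notin I}X_i|\xi_i\T\lambda|\ge\tau_0/4-2\tau^{1/2}/c_0\ge\tau_0/8
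\]
if $\tau$ is small. The Cauchy--Schwarz inequality now gives (\ref{span}), provided also that $\tau\le c_0^2\tau_0^2/128$.

Since $n^{-2}\sum_i|\xi_i|^2=k/n$, Lemma \ref{cross} applies to $f=\one$ when $c_1\le c_0d_*^2/8$. The vector $\tilde W=Q(\one)$ lies between $h/2$ and $3h/2$. Lemma \ref{finish} turns it into an $M$-regular rule.

For (\ref{lin}), let $D$ be the sum of the $k$ largest $e_i^2$. Negligible multiples of $|e|^2$ are at most $CD$. By Jensen's inequality and (\ref{Q}), it suffices to bound the expected variance of $e\T a^\ell(d_\ell,U)$ under $E_\ell$.

Work on $\mathcal S_\ell\cap\{|d_\ell|<d_*\}$, and let $I=\{i:|\xi_i\T\lambda|\ge\varrho\}$. Under a small change of $d$, the difference quotient of $\chi$ at $\xi_i\T\lambda$ is 1 for $i\notin I$ and lies in $[0,1]$ for $i\in I$. The local Lipschitz constant of $e\T a^\ell$ in $d$ is therefore at most
\[
\tau^{-1}\Big\{\Big|\sum_{i\in J_\ell}e_ig_i\xi_i\Big|+Cn^{1/2}\Big(\sum_{i\in I}e_i^2\Big)^{1/2}\Big\}.
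\]
Off this event, put $I=\emptyset$ and bound the gradient in $U$ by $C|e|$. By (\ref{gauss}), the expected variance is at most a constant times
\[
n^{-1}E\Big|\sum_{i\in J_\ell}e_ig_i\xi_i\Big|^2+\sum_ie_i^2P(i\in I)+D .
\]
Since $E\{g_i1(i\in J_\ell)\}=o_i/2$, the first term is at most $|H(o\circ e)|^2+C\sum_ie_i^2|\xi_i|^2/n$. The numbers $|\xi_i|^2/n$ lie in $[0,1]$ and sum to $k$. The numbers $P(i\in I)$ lie in $[0,1]$ and sum to at most $nE|d_\ell|^2/(\tau\varrho)^2\le Ck$. Both weighted sums of the $e_i^2$ are thus at most $CD$. \hfill$\Box$

\subsection*{The Gaussian threshold}

\begin{lemma}\label{curve}
The function $\sigma\mapsto E(\theta_\sigma)$ decreases continuously and strictly from $E(1/\omega)$ to $-\infty$, and
\begin{equation}\label{ident}
V_\sigma-\sigma N_\sigma=E(\theta_\sigma)-1 .
\end{equation}
The ratio $N_\sigma^2/V_\sigma$ increases strictly from 0 to $\kappa^*$ on $(0,\sigma^*]$. Also $V_{\sigma^*}=\sigma^{*2}\kappa^*$ and $\kappa^*<E(\omega)$.
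\end{lemma}

\noindent{\bf Proof.} Dots denote derivatives in $\sigma$. Implicit differentiation gives $\dot\theta_\sigma=-\Phi'(\theta_\sigma/\sigma)/\Phi(\theta_\sigma/\sigma)<0$. The two limits follow from the equation defining $\theta_\sigma$. Since $E(W_\sigma\mid x)=1$,
\[
E(W_\sigma^2)=E\{(\theta_\sigma+\sigma G)W_\sigma\}=E(\theta_\sigma)+\sigma N_\sigma,
\]
which is (\ref{ident}). Next, $\dot W_\sigma=(\dot\theta_\sigma+G)1(W_\sigma>0)$ has conditional mean zero given $x$. Hence $\dot N_\sigma=E(\dot W_\sigma^2)>0$ and $\dot V_\sigma=2\sigma\dot N_\sigma$. The derivative of $N_\sigma^2/V_\sigma$ is then
\[
2N_\sigma\dot N_\sigma(V_\sigma-\sigma N_\sigma)/V_\sigma^2,
\]
which is positive for $\sigma<\sigma^*$. Gaussian integration by parts gives $N_\sigma=\sigma E\{\omega\Phi(\theta_\sigma/\sigma)\}$. The remaining claims follow from this formula, from $V_{\sigma^*}=\sigma^*N_{\sigma^*}$, and from $V_\sigma\ge P(\delta=0)$. \hfill$\Box$

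\medskip
The next lemma is a special case of the state evolution theorem for approximate message passing (Bayati \& Montanari, 2011). We use its version for several runs with the same matrix (Javanmard \& Montanari, 2013; Gerbelot \& Berthier, 2023). Let $(G,G_\rho)$ be standard bivariate normal with correlation $\rho$, independent of all other variables.

\begin{lemma}[State evolution]\label{se}
Let $A$ be $n\times k'$ with independent $N(0,1/n)$ entries, where $k'/n\to\kappa$. Let $(w_i,w_i')$ be independent copies of a bounded pair $(w,w')$ whose members have the same law. Let $\eta^0$ and $\eta'^0$ be $N(0,\kappa^{-1}I_{k'})$, and let all these objects be independent. Let $\phi$ be bounded and Lipschitz, and suppose that $N=E\{G\phi(G,w)\}>0$ and $V=E\{\phi(G,w)^2\}$ satisfy $N^2=\kappa V$. With $m^{-1}=0$, define
\begin{equation}\label{amp}
b^t=A\eta^t+\kappa N^{-1}m^{t-1},\qquad m_i^t=\phi(b_i^t,w_i),\qquad \eta^{t+1}=\eta^t-N^{-1}A\T m^t .
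\end{equation}
Define $m'^t$ in the same way from $A$, the $w_i'$ and $\eta'^0$. Then for each fixed $t$, in probability,
\[
n^{-1}|m^t|^2\to V,\qquad n^{-1}|\eta^{t+1}-\eta^t|^2\to2(1-\rho_t),\qquad n^{-1}(m^t)\T m'^t\to V\rho'_{t+1},
\]
where $\rho_0=\rho_0'=0$ and
\[
\rho_{t+1}=V^{-1}E\{\phi(G,w)\phi(G_{\rho_t},w)\},\qquad
\rho'_{t+1}=V^{-1}E\{\phi(G,w)\phi(G_{\rho'_t},w')\}.
\]
\end{lemma}

In the standard form of the recursion, the two nonlinearities are $\phi$ and multiplication by $-1/N$. The relation $N^2=\kappa V$ keeps the limiting variance of $b_i^t$ equal to one.

\medskip\noindent{\bf Proof of Theorem \ref{below}.} Let $Z$ have rows $\zeta_i\T$, write $E_x$ for expectation given all the covariates, and take $\bar\pi_i=\omega(x_i)$. With probability tending to one, $\|Z\|_{\rm op}\le3n^{1/2}$ and $\Xi\T\Xi\le CnI$. We multiply $\xi$ by a constant so that $\Xi\T\Xi\le nI$ on this event. The constants are chosen in the order $\varepsilon$, $L$, $\tau$, $\varrho$, $t$.

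\emph{Step 1: a bounded version of $W_\sigma$.} Let $[\,\cdot\,]$ denote truncation to $[\varepsilon,1/\varepsilon]$. Define $\theta=\theta_{\sigma,\varepsilon}(x)$ by $(\omega-3\varepsilon/2)E([\theta+\sigma G]\mid x)=1$, and put
\[
w=(\tilde h,\theta),\qquad\phi(b,w)=\tilde h\,[\theta+\sigma b]-1 .
\]
Then $E\{\phi(G,w)\mid x\}=0$. The corresponding $N$ and $V$ are continuous in $\sigma$. As $\varepsilon\to0$, they converge to $N_\sigma$ and $V_\sigma$ locally uniformly in $\sigma$. By Lemma \ref{curve} and the intermediate value theorem, for small $\varepsilon$ there is $\sigma$ near $\sigma_\kappa$ with
\[
N^2=\kappa V,\qquad \sigma N<V,\qquad V\le V_{\sigma_\kappa}+\varepsilon_0/2 .
\]
Since $\kappa<E(\omega)$, we may also choose $\varepsilon$ and $L$ so that $(1-1/L)\{E(\omega)-2\varepsilon\}>\kappa$.

\emph{Step 2: condition (\ref{span}).} Let $J=\{i\in J_\ell:U_i\le\bar\pi_i-2\varepsilon\}$. This set is independent of $Z$, and $g_i\ge c_0$ on it. With overwhelming probability, $\#J\ge k+cn$. By compactness, $P(|\alpha\T\xi_\circ|>c)\ge c$ for all unit vectors $\alpha$. The Vapnik--Chervonenkis inequality then shows that, with overwhelming probability, every unit $\alpha$ has $|\alpha\T\xi_\circ(v_i)|>c$ for at least $cn$ indices in $J$.

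Fix $I$ with $\#I\le\tau n$, where $\tau$ is small. Let $\Xi_\circ'$ and $Z'$ be the matrices of $\xi_\circ$ and $\zeta$ on $J\setminus I$. Project the columns of $Z'$ orthogonally to those of $\Xi_\circ'$. In suitable coordinates this gives a standard Gaussian matrix with at least $k'+cn$ rows. Its least singular value exceeds $cn^{1/2}$ except with probability $Ce^{-cn}$, where the constants do not depend on $\tau$. For small $\tau$ there are at most $e^{cn/2}$ sets $I$, so a union bound covers all of them. For all $\alpha$ and $\lambda$ we obtain
\[
|\Xi_\circ'\alpha+Z'\lambda|\ge n^{1/2}\max(c|\lambda|,\ c|\alpha|-3|\lambda|).
\]
After decreasing $\tau$, this yields (\ref{span}) with overwhelming joint probability. By Markov's inequality, (\ref{span}) is also overwhelming given the covariates, outside a set of covariate values of negligible probability. Set $\varrho=c_0\varepsilon^2/(4L+4)$. This fixes $d_*$.

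\emph{Step 3: unbiased weights that nearly balance.} Run (\ref{amp}) with $A=n^{-1/2}Z$. Since $0\le\partial_b\phi\le\sigma$ and $E(\partial_b\phi)=N$, we have $E(\partial_b\phi)^2\le\sigma N$. Expand $\phi(\cdot,w)$ in Hermite polynomials and use $1-\rho^j\le j(1-\rho)$. This gives
\[
1-\rho_{t+1}\le(\sigma N/V)(1-\rho_t),
\]
so $\rho_t\to1$. By Lemma \ref{se}, $|n^{-1}Z\T m^t|^2\to2N^2(1-\rho_t)$ in probability.

For the second run, keep the covariates and use independent copies of $U$ and $\eta^0$. If $\rho_t'=0$, then $V\rho'_{t+1}=E[E\{\phi(G,w)\mid x\}^2]=0$. So $\rho'_t=0$ for all $t$. The two runs are independent given the covariates, and $\phi$ is bounded. Therefore
\begin{equation}\label{replica}
n^{-1}E|E_xm^t|^2=n^{-1}E\{(m^t)\T m'^t\}\to0 .
\end{equation}

Define $W_i^0=(1+m_i^t)/E_x(1+m_i^t)$. Then $E_xW^0=\one$ and $\varepsilon^2h_i\le W_i^0\le\varepsilon^{-2}h_i$. The vector $W^0$ is Lipschitz in $(U,\eta^0)$, with a constant depending on $t$. By (\ref{replica}), $|W^0-\one-m^t|\le C|E_xm^t|=o_p(n^{1/2})$.

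Put $d_0=n^{-1}\Xi\T(W^0-\one)$. Its finitely many $\xi_\circ$-coordinates have conditional mean zero and, by (\ref{gauss}), variance $O(1/n)$. Hence
\begin{equation}\label{near}
E_x|d_0|\le C(1-\rho_t)^{1/2}+o_p(1),\qquad n^{-1}E_x|W^0|^2=1+V+o_p(1),
\end{equation}
where $C$ does not depend on $t$.

\emph{Step 4: exact weights.} Put
\[
f=E_x\,a^0(d_0,U),\qquad\tilde W=W^0-a^0(d_0,U)+Q(f).
\]
For large fixed $t$, (\ref{near}) and (\ref{gauss}) make the event $|d_0|\le d_*$ overwhelming. By Lemma \ref{corr}, $|f_i|\le\varrho/c_0$. The same lemma bounds $n^{-1/2}|f|$ by $2c_0^{-2}\tau^{-1}E_x|d_0|$ plus a negligible term. Since $|\xi_i|^2\le n$, Lemma \ref{cross} applies to $f$ once $t$ is large enough.

Given the covariates and labels, $\tilde W$ is then Lipschitz with mean $\one$, and
\[
|\tilde W_i-W_i^0|\le(2L+2)\varrho h_i/c_0=\varepsilon^2h_i/2 .
\]
The vector $\Xi\T(W^0-a^0-\one)$ is $O(n)$ and vanishes on an overwhelming event. Its mean is $-\Xi\T f$, which is therefore negligible. With Lemma \ref{cross}, this shows that $E_x|\Xi\T(\tilde W-\one)|$ is negligible.

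Lemma \ref{finish} now supplies an $M$-regular rule for each $\pi$ within $\varepsilon$ of $\bar\pi$, and we may take $M\ge1/\varepsilon$. The bound on its mean square follows from Jensen's inequality, (\ref{near}) and $|\tilde W_i-W_i^0|\le\varepsilon^2/c_0$, provided that $\varepsilon$ was chosen small enough. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{above}.} Write $\langle u,u'\rangle=n^{-1}u\T u'$ and $\|u\|^2=\langle u,u\rangle$. Fix $\sigma>0$ and $\varepsilon>0$, and put $\theta_i=\theta_\sigma(x_i)$. We claim that, with probability tending to one, $u=W-\one$ satisfies
\begin{equation}\label{key}
\langle\theta,u\rangle<(V_\sigma^{1/2}-\sigma\kappa^{1/2})\|u\|-\{E(\theta_\sigma)-1\}+\varepsilon(1+\|u\|)
\end{equation}
for every balancing $W$.

Let $\mathcal T$ be the set of $u=W-\one$ that violate (\ref{key}), where $W$ is nonnegative, is supported on the complete cases and sums to $n$. This set is compact and independent of $Z$, and we may assume that it is nonempty. Let $G\in\R^n$ and $G'\in\R^{k'}$ be independent standard normal vectors. Gordon's inequality, in the form of Thrampoulidis, Oymak \& Hassibi (2015, Theorem 3), gives
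\begin{equation}\label{gordon}
P\Big(\min_{u\in\mathcal T}|Z\T u|<1\Big)\le2P\Big\{\min_{u\in\mathcal T}\big(|G'|\,|u|-G\T u\big)\le1\Big\}.
\end{equation}

Put $R_i=\delta_i(\theta_i+\sigma G_i)_+-1$ and $\nu_i=\theta_i+\sigma G_i-1-R_i$. Then $\nu_i\le0$ whenever $\delta_i=1$, so $\langle\nu,W\rangle\le0$. As $\langle\one,u\rangle=0$,
\begin{equation}\label{cert}
\sigma\langle G,u\rangle+\langle\theta,u\rangle\le\langle R,u\rangle-\langle\nu,\one\rangle\le\|R\|\,\|u\|-\langle\nu,\one\rangle .
\end{equation}
By the law of large numbers, $\|R\|^2\to V_\sigma$, $\langle\nu,\one\rangle\to E(\theta_\sigma)-1$ and $|G'|^2/n\to\kappa$. Uniformly over $\mathcal T$, therefore,
\[
\sigma n^{-1}\big(|G'|\,|u|-G\T u\big)\ge\{\varepsilon-o_p(1)\}(1+\|u\|).
\]
The right side of (\ref{gordon}) tends to zero. Balance requires $Z\T u=0$, so the claim follows.

For (a), take $\sigma=\sigma^*$. By Lemma \ref{curve}, (\ref{key}) becomes
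\[
\langle\theta,u\rangle<-\sigma^*\{\kappa^{1/2}-(\kappa^*)^{1/2}\}\|u\|+\varepsilon(1+\|u\|).
\]
Here $\|u\|^2$ is at least the fraction of missing cases, which exceeds $c_0/2$ with probability tending to one. A small $\varepsilon$ gives (a), because $\langle\theta,\one\rangle\to E(\theta_{\sigma^*})$.

For (b), take $\sigma=\sigma_\kappa$. By (\ref{ident}), (\ref{key}) becomes
\[
\langle\theta,u\rangle<\{E(\theta_\sigma)-1\}(\|u\|V_\sigma^{-1/2}-1)+\varepsilon(1+\|u\|).
\]
The left side is $o_p(1)$, $E(\theta_\sigma)>1$, and $\varepsilon$ is arbitrary. Hence $\|W\|^2=1+\|u\|^2\ge1+V_\sigma-o_p(1)$. \hfill$\Box$

\medskip\noindent{\bf Proof of Corollary \ref{window}.} Let $\bar\sigma$ be the value of $\sigma^*$ for the constant propensity $E(\omega)$. Put $\bar R=\delta(1+\bar\sigma G)_+-1$, so that $E(\bar R)=0$ and $E(\bar R^2)=\bar\sigma^2\bar\kappa$. The argument for (\ref{cert}), with expectations in place of averages, gives
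\[
\bar\sigma N_{\sigma^*}\le E\{\bar R(W_{\sigma^*}-1)\}\le\bar\sigma(\bar\kappa V_{\sigma^*})^{1/2}.
\]
The second inequality is strict. Indeed $E(W_{\sigma^*}-1\mid x)=0$, whereas $E(\bar R\mid x)=\omega/E(\omega)-1$ is not almost surely zero. Thus $\kappa^*<\bar\kappa$.

The pairs $(\delta_i,\xi_i)$ have the same law as under the constant propensity. So Theorem \ref{below} provides balancing vectors for $\kappa<\bar\kappa$, and Theorem \ref{above}(a) gives the rest. \hfill$\Box$

\subsection*{The estimator of $\beta^*$}

\noindent{\bf Proof of Theorem \ref{dr}.} Suppose first that C4 holds and $c_2$ is small. With probability tending to one, the eigenvalues of $n^{-1}\Xi\T\Xi$ lie in $[1/2,2]$. For unit $\lambda$, H\"older's inequality gives $E|\lambda\T\xi|\ge c$. The supremum over such $\lambda$ of $|n^{-1}\sum_i|\lambda\T\xi_i|-E|\lambda\T\xi||$ has mean at most $C(k/n)^{1/2}$, by contraction. Its variance is $O(k/n)$, by the Efron--Stein inequality, and in fact the sharper variance bound for suprema of empirical processes makes it $O(1/n)$, since $E\|n^{-1}\Xi\T\Xi\|_{\rm op}\le C$. So (\ref{l1l2}) holds with probability tending to one.

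Under either design, therefore, Theorem \ref{general} or \ref{below} applies with probability tending to one. It supplies an $M$-regular rule for the true propensity and, under (i), for every $\pi(\cdot,\gamma)$ with $|\gamma-\gamma^*|\le Kn^{-1/2}$, where $K$ is fixed. In particular, $\hat W$ is balancing with probability tending to one.

Let $f$ be a component of $s(\cdot,\beta)$ or of its derivative, at a nonrandom $\beta$. We show that
\begin{equation}\label{rate}
n^{-1}\sum_i\hat W_if(z_i)-E\{f(z)\}=O_p(n^{-1/2}).
\end{equation}
Under (ii), $E(f\mid x)$ lies in the span of $\xi$ and is balanced. By MAR, $n^{-1}\sum_i\hat W_i\{f(z_i)-E(f\mid x_i)\}$ has mean zero and variance $O(1/n)$. This gives (\ref{rate}).

Under (i), condition on $z_1,\dots,z_n$, and let $P_\gamma$ be the law of the $\delta_i$ under $\pi(\cdot,\gamma)$. For $|\gamma-\gamma^*|\le Kn^{-1/2}$,
\[
E_\gamma\Big(\frac{dP_{\gamma^*}}{dP_\gamma}\Big)^2=\prod_i\Big[1+\frac{\{\pi(x_i,\gamma^*)-\pi(x_i,\gamma)\}^2}{\pi(x_i,\gamma)\{1-\pi(x_i,\gamma)\}}\Big]\le e^{CK^2}.
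\]
Hence, for every event $\mathcal A$,
\begin{equation}\label{contig}
P_{\gamma^*}(\mathcal A)\le e^{CK^2}P_\gamma(\mathcal A)^{1/2}.
\end{equation}
Under $P_\gamma$, the rule for $\gamma$ is balancing with probability tending to one, and $n^{-1}\sum_i(W_i-1)f(z_i)=O_p(n^{-1/2})$ by (W2). By (\ref{contig}), both statements also hold under $P_{\gamma^*}$. Only a bounded number of grid points lie within $Kn^{-1/2}$ of $\gamma^*$, and $\hat\gamma$ is one of them with probability close to one when $K$ is large. This proves (\ref{rate}). It also shows that under (i), with probability tending to one, $\hat W$ is the value of the rule for $\hat\gamma$.

By (\ref{rate}), C3 and $\hat W_i\le M$, the derivative of $\Psi_{\hat W}(\beta)-E\{s(z,\beta)\}$ tends to zero in probability, uniformly in $\beta$. Thus
\[
|\Psi_{\hat W}(\beta)-\Psi_{\hat W}(\beta^*)|\ge\{c_0-o_p(1)\}|\beta-\beta^*|
\]
uniformly in $\beta$. Both $\Psi_{\hat W}(\beta^*)$ and $\Psi_{\hat W}(\hat\beta)$ are $O_p(n^{-1/2})$, which completes the proof. \hfill$\Box$

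\medskip\noindent{\bf Proof of Theorem \ref{eff}.} By C3 and C4, $B$ and $E|e|^4$ are bounded, and $E|\xi|^4=O(k^2)$. Apply (\ref{lin}) to each component of the population residuals $e_1,\dots,e_n$, at a grid point $\gamma$ within $Kn^{-1/2}$ of $\gamma^*$.

The sum of the $k$ largest squares is at most $(k\sum_i|e_i|^4)^{1/2}=o_p(n)$. The sum $\sum_io(x_i)\xi_ie_i\T$ has mean zero and expected squared norm $O(nk)$. Changing $\gamma^*$ to $\gamma$ alters each $o_i$ by $O(n^{-1/2})$. So $|H(o\circ e)|^2=O_p(k)$, and the right side of (\ref{lin}) is $o_p(n)$. By (\ref{contig}) and balance,
\[
\Psi_{\hat W}(\beta^*)=n^{-1}\sum_i(B\T\xi_i+\hat W_ie_i)=n^{-1}\sum_i(B\T\xi_i+\delta_ie_i/\hat\pi_i)+o_p(n^{-1/2})
\]
with probability tending to one. The expected derivative of $\delta e/\pi(x,\gamma)$ at $\gamma^*$ is
\[
-E\big[o(x)\,e\,\{1-\omega(x)\}^{-1}\partial\pi(x,\gamma^*)/\partial\gamma\T\big],
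\]
which is $o(1)$ by the span assumption. A Taylor expansion gives
\[
\Psi_{\hat W}(\beta^*)=n^{-1}\sum_i\big[s(z_i,\beta^*)+\{\delta_i/\omega(x_i)-1\}e_i\big]+o_p(n^{-1/2}).
\]
The summands have mean zero, covariance $\Omega_n\ge c_0I$ and bounded fourth moments.

Since $k=o(n)$, the weighted Gram matrix that defines $\hat B$ is at least $cnI$ with probability tending to one. The sum $\sum_i\delta_io(x_i)\xi_ie_i\T/\omega(x_i)$ is $O_p\{(nk)^{1/2}\}$. Substituting $\hat\pi_i$ and $\hat s_i$ changes it by $O_p(n^{1/2})$. The normal equations therefore give $|\hat B-B|=o_p(1)$, and hence $\hat\Omega-\Omega_n\to0$ in probability.

Finally, Theorem \ref{dr}, the uniform convergence of the derivative and the first-order condition for $\hat\beta$ give
\[
\hat\beta-\beta^*=-\Sigma_nF\T\Omega_n^{-1}\Psi_{\hat W}(\beta^*)+o_p(n^{-1/2}).
\]
Lyapunov's central limit theorem completes the proof. \hfill$\Box$

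\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep2pt}
\item Athey, S., Imbens, G. W. \& Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{J. R. Statist. Soc. B} 80, 597--623.
\item Bayati, M. \& Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory} 57, 764--785.
\item Boucheron, S., Lugosi, G. \& Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Cand\`es, E. J. \& Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Ann. Statist.} 48, 27--42.
\item Chan, K. C. G., Yam, S. C. P. \& Zhang, Z. (2016). Globally efficient non-parametric inference of average treatment effects by empirical balancing calibration weighting. \emph{J. R. Statist. Soc. B} 78, 673--700.
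\item Chang, J., Chen, S. X. \& Chen, X. (2015). High dimensional generalized empirical likelihood for moment restrictions with dependent data. \emph{J. Econometrics} 185, 283--304.
\item Chen, X., Hong, H. \& Tarozzi, A. (2008). Semiparametric efficiency in GMM models with auxiliary data. \emph{Ann. Statist.} 36, 808--843.
\item Deville, J.-C. \& S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.} 87, 376--382.
\item Donoho, D. \& Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. \emph{Probab. Theory Related Fields} 166, 935--969.
\item Gerbelot, C. \& Berthier, R. (2023). Graph-based approximate message passing iterations. \emph{Inf. Inference} 12, 2562--2628.
\item Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Lecture Notes in Math.} 1317, 84--106.
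\item Hainmueller, J. (2012). Entropy balancing for causal effects. \emph{Political Analysis} 20, 25--46.
\item Horvitz, D. G. \& Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. \emph{J. Amer. Statist. Assoc.} 47, 663--685.
\item Javanmard, A. \& Montanari, A. (2013). State evolution for general approximate message passing algorithms, with applications to spatial coupling. \emph{Inf. Inference} 2, 115--144.
\item Liu, T., Yuan, X., Li, Z. \& Liu, A. (2016). An efficient and doubly robust empirical likelihood approach for estimating equations with missing data. arXiv preprint.
\item Lyubarskii, Y. \& Vershynin, R. (2010). Uncertainty principles and vector quantization. \emph{IEEE Trans. Inform. Theory} 56, 3491--3501.
\item Qin, J. \& Zhang, B. (2007). Empirical-likelihood-based inference in missing response problems and its application in observational studies. \emph{J. R. Statist. Soc. B} 69, 101--122.
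\item Robins, J. M., Rotnitzky, A. \& Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.
\item Robins, J., Sued, M., Lei-Gomez, Q. \& Rotnitzky, A. (2007). Comment: Performance of double-robust estimators when ``inverse probability'' weights are highly variable. \emph{Statist. Sci.} 22, 544--559.
\item Shen, X. \& Xu, L. (2026). An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.
\item Tan, Z. (2010). Bounded, efficient and doubly robust estimation with inverse weighting. \emph{Biometrika} 97, 661--682.
\item Thrampoulidis, C., Oymak, S. \& Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. \emph{Proc. 28th Conf. Learning Theory}, 1683--1709.
\item Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, 210--268. Cambridge University Press.
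\item Wager, S., Du, W., Taylor, J. \& Tibshirani, R. J. (2016). High-dimensional regression adjustments in randomized experiments. \emph{Proc. Natl. Acad. Sci.} 113, 12673--12678.
\item Wang, Y. \& Zubizarreta, J. R. (2020). Minimal dispersion approximately balancing weights: asymptotic properties and practical considerations. \emph{Biometrika} 107, 93--105.
\item Wu, E. \& Gagnon-Bartsch, J. A. (2018). The LOOP estimator: adjusting for covariates in randomized experiments. \emph{Evaluation Review} 42, 458--488.
\end{list}}
\end{document}
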